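# Irregular sampling of band-limited functions from arbitrary norming sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a closed Riemannian manifold, a local iteration recovers band-limited functions, with geometric convergence in the uniform norm, from every set that admits stable recovery at all. The bandwidth $N$ must be large in terms of the sampling constant, except on the 2-d sphere, where all degrees are allowed. The amplification of noise can be made arbitrarily close to the least possible. For large $N$, the sharp threshold for the mesh norm $h$ is $Nh=\pi/2$. In general Dirichlet spaces the method works for all sets that are norming for a slightly larger band, and needlet iterations of this form require that condition. On the sphere, for a fixed bound on the sampling constant, values on a set $Z$ are computed to accuracy $\varepsilon$ from samples on $Y$ in $O((N^2+|Z|)\ln^2(1/\varepsilon)+|Y|)$ operations, in exact arithmetic with unit cost for a kernel value.

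## 1. Introduction

This article concerns the recovery of band-limited functions from scattered samples, with the error measured in the uniform norm $\|\cdot\|$. The model case is the space $\Pi_N$ of polynomials of degree at most $N$ on $\mathbb S^2$.

**Problem.** Determine the sets $Y$ from which every function in a band-limited space $V$ can be recovered by a stable, local and geometrically convergent iteration, and do the recovery at low cost.

There is an obvious obstruction. Put $\|f\|_Y=\sup_{y\in Y}|f(y)|$ and define the *sampling constant*
$$\Lambda(V,Y)=\sup\{\|f\|/\|f\|_Y:\ f\in V,\ f\ne0\}.$$
The set $Y$ is *norming* for $V$ if this constant is finite. Suppose some method, linear or not, recovers every $f\in V$ from any data $f|_Y+e$ with error at most $C\|e\|_Y$. It must map zero data to zero, so the choice $e=-f|_Y$ gives $C\ge\Lambda(V,Y)$.

Ivanov and Petrushev [8], building on Feichtinger and Gröchenig [4], use the series
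$$f=\sum_{k\ge0}\mathcal R^k\mathcal Ef,\qquad \mathcal R=(I-\mathcal E)\Phi. \tag{1.1}$$
Here $\Phi$ is a reproducing needlet operator and $\mathcal E$ copies the value of a nearby sample. They prove geometric convergence in Dirichlet spaces and on the sphere [8, Theorems 2.1, 4.1, 4.2] when the mesh norm $h(Y)=\sup_x\inf_{y\in Y}\rho(x,y)$ is a small multiple of $1/N$. On the sphere their condition always forces $Nh<1$, and in their numerical example it reads $Nh<1/9$. Their algorithm finds the values on a grid in $O(N^2\ln^3(1/\varepsilon)+|Y|)$ operations.

We let $\mathcal E$ combine a bounded number of nearby samples, and prove the following. Below, $\Sigma_N$ is the space of functions of bandwidth $N$, and $0<\eta\le1$.

1. In a Dirichlet space, (1.1) can be made to converge at any prescribed geometric rate if $Y$ is norming for some $\Sigma_{N'}$ with $N'>N$. Conversely, $\|\mathcal R\|<1$ for a needlet operator $\Phi$ implies this condition (Theorem 2.1).
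2. On a closed manifold no larger band is needed. If $\Lambda(\Sigma_N,Y)\le\Lambda$ and $N\ge e^{c\Lambda/\eta}$, then (1.1) converges geometrically and amplifies noise by at most $(1+\eta)\Lambda$. Each value of $\mathcal E$ uses at most $e^{c\Lambda/\eta}$ samples, lying within distance $e^{c\Lambda/\eta}/N$. On $\mathbb S^2$ this holds for every degree (Theorem 3.2).
3. On every closed manifold, $Nh\le\alpha<\pi/2$ suffices for large $N$, and $\pi/2$ cannot be increased (Proposition 3.1).
4. On $\mathbb S^2$, for fixed $\Lambda$ and $\eta$, the cost drops to $O((N^2+|Z|)\ln^2(1/\varepsilon)+|Y|)$, pre-computation included. As in [8], a kernel value counts as one operation (Theorem 5.1).

For arbitrary norming sets, the exponential dependence of the radius on $\Lambda$ is unavoidable at this level of stability (§6.1). Our constants can therefore be large. We give no numerical experiments and no analysis of rounding errors.

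Several other methods are related. The least squares method of Keiner, Kunis and Potts [10] is an $L^2$ method that needs a small mesh norm and costs $O(N^2\ln^2N+|Y|)$ at fixed accuracy. Themistoclakis and Van Barel [17] obtain bounded Lebesgue constants from means of global least squares polynomials. Hielscher, Pöschl and Wünsche [6] transfer the data to a grid by moving least squares, which leaves an error term depending on $h$. Closest in spirit is the work of Cheng, Jiang and Sun [3], who derive local iterations from global stability for signals spanned by localized generators with a stable sensing matrix.

The constant $\pi/2$ for sampling inequalities is due to Beurling [1] in Euclidean space and to Marzo and Pridhnani [12] on the sphere. On general manifolds, [5, 14] give unspecified constants.

Our proofs use several known ideas. Obtaining coefficients from a norming set by duality is the method of [9], and the commutator estimate in §2.2 is in the manner of Sjöstrand [16]. The dilation in §3.2 goes back to Beurling's work on the stability of Euclidean sampling sets [1]. On the line, Olevskii and Ulanovskii [13] found the logarithmic growth of sampling constants near the critical density. For local Paley–Wiener limits of polynomial spaces see Huang [7]. The solver in §5 is Schulz's iteration [15] run at increasing precision.

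Dirichlet spaces are treated in §2 and closed manifolds in §3. The algorithm on the sphere is prepared in §4 and analyzed in §5. Examples showing sharpness are in §6.

Functions are real-valued, and operator norms refer to the uniform norm. Constants $c,c_1,c_2,\dots$ depend only on the underlying space, and $c$ may change from line to line.

## 2. Sampling from norming sets in Dirichlet spaces

### 2.1. The setting

We work under the hypotheses of [8, §2.1]. Thus $(\mathcal M,\rho,\mu)$ is a locally compact metric measure space with
$$0<\mu(B(x,\lambda r))\le c\lambda^d\mu(B(x,r))<\infty,\qquad \lambda\ge1.$$
The operator $L$ is nonnegative and self-adjoint and preserves real functions. Its heat kernel has the Markov property and, for small time, Gaussian upper bounds and Hölder continuity of order $\beta>0$. The space $\Sigma_N$ consists of the bounded continuous $f$ with $\phi(\sqrt L)f=f$ whenever $\phi\in C_0^\infty(\mathbb R_+)$ equals $1$ on $[0,N]$.

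We use [11, Theorem 3.1] in the following form. There is $\kappa\in\mathbb N$ such that, for $N\ge1$ and every even smooth $m$ supported in $[-4,4]$, the operator $m(\sqrt L/N)$ has a symmetric kernel with
$$|m(\sqrt L/N)(x,y)|\le \frac{c\,\|m\|_{C^\kappa}}{\mu(B(x,1/N))\,(1+N\rho(x,y))^{d+2}}. \tag{2.1}$$
If $\rho(x,x')\le1/N$, the increment of the kernel from $x$ to $x'$ obeys the same bound with the extra factor $(N\rho(x,x'))^\beta$. Integration gives
$$\sup_x\int|m(\sqrt L/N)(x,y)|\,(1+N\rho(x,y))\,d\mu(y)\le c\|m\|_{C^\kappa}, \tag{2.2}$$
$$|g(x)-g(x')|\le c\,(N\rho(x,x'))^\beta\|g\|,\qquad g\in\Sigma_{3N}. \tag{2.3}$$

For $0<a<b\le4$, a *cutoff for* $(a,b)$ is an even smooth function $m$ equal to $1$ on $[0,a]$ and to $0$ on $[b,\infty)$. Whenever we choose one, we arrange that $\|m\|_{C^\kappa}\le c(b-a)^{-\kappa}$. The operator $m(\sqrt L/N)$ maps bounded Borel functions into $\Sigma_{bN}$ and is the identity on $\Sigma_{aN}$.

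A *needlet operator* is $\varphi(\sqrt L/N)$, where $\varphi$ is a cutoff for $(1,1+\tau)$ and $0<\tau\le1$. We use the same name for its discrete version [8, (2.19)],
$$\Phi u(x)=\sum_{\xi\in\mathcal X}w_\xi\,\varphi(\sqrt L/N)(x,\xi)\,u(\xi). \tag{2.4}$$
For (2.4) one assumes that $\Sigma_K\cdot\Sigma_{K'}\subset\Sigma_{K+K'}$, and that the positive cubature $(\mathcal X,w)$ is exact on $\Sigma_{(2+\tau)N}$ and satisfies the regularity condition [8, (2.14)]. Then by [8, Lemma 2.1],
$$\sup_x\sum_{\xi\in\mathcal X}\frac{w_\xi}{\mu(B(\xi,1/N))\,(1+N\rho(x,\xi))^{d+1}}<\infty, \tag{2.5}$$
with a bound depending only on the space and the regularity constants.

### 2.2. Local formulas

The first step turns the global norming inequality into local formulas without increasing the constant.

**Lemma 2.1.** *Let $N\ge1$, $0<\tau\le1$, $0<\theta<1$ and $\Lambda(\Sigma_{(1+2\tau)N},Y)\le\Lambda<\infty$. With a sufficiently large $c_1\ge1$, put*
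$$R=c_1\Lambda\tau^{-\kappa}/\theta,\qquad \gamma=(\theta/(c_1\Lambda))^{1/\beta}.$$
*Let $Y_0\subset Y$ have finitely many points in each ball and come within $\gamma/N$ of every point of $Y$. Then for each $x\in\mathcal M$ there are numbers $a_y$, $y\in Y_x:=Y_0\cap B(x,2R/N)$, such that*
$$\sum_{y\in Y_x}|a_y|\le\Lambda,\qquad \Big|g(x)-\sum_{y\in Y_x}a_yg(y)\Big|\le\theta\|g\|\quad\text{for all } g\in\Sigma_{(1+\tau)N}.$$

*Proof.* Let $m$ be a cutoff for $(1+\tau,1+2\tau)$ and let $\chi(z)=(1-N\rho(x,z)/R)_+$. For $g\in\Sigma_{(1+\tau)N}$ put $u=m(\sqrt L/N)(\chi g)\in\Sigma_{(1+2\tau)N}$. Since $m(\sqrt L/N)g=g$,
$$u(z)-\chi(z)g(z)=\int m(\sqrt L/N)(z,z')\,[\chi(z')-\chi(z)]\,g(z')\,d\mu(z').$$
By (2.2), $\|u-\chi g\|\le c\tau^{-\kappa}R^{-1}\|g\|$. We apply the norming inequality to $u$, and then pass from $Y$ to $Y_0$ by (2.3):
$$|g(x)|\le\Lambda\|\chi g\|_Y+c\Lambda\tau^{-\kappa}R^{-1}\|g\|
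\le\Lambda\|g\|_{Y_x}+c\Lambda(\tau^{-\kappa}R^{-1}+\gamma^\beta)\|g\|.$$
For large $c_1$ the last term is at most $\theta\|g\|$.

Give $\mathbb R^{Y_x}\times\Sigma_{(1+\tau)N}$ the norm $\Lambda\|v\|_{Y_x}+\theta\|g\|$. On the subspace of pairs $(g|_{Y_x},g)$, the functional $g(x)$ has norm at most $1$. A Hahn–Banach extension gives $g(x)=\sum a_yg(y)+\ell(g)$ with $\sum|a_y|\le\Lambda$ and $\|\ell\|\le\theta$. □

### 2.3. Reconstruction

A *stencil operator of size $S$* has the form
$$\mathcal Ev(x)=\sum_{y\in Y}a_y(x)v(y),$$
where the $a_y$ are Borel functions and, for each $x$, at most $S$ of the numbers $a_y(x)$ are nonzero, all with $\rho(x,y)\le S/N$. For $g$ defined on $\mathcal M$ we write $\mathcal Eg$ for $\mathcal E(g|_Y)$.

**Theorem 2.1.** *Let $N\ge1$ and $0<\tau\le1$.*

(a) *Suppose $\Lambda(\Sigma_{(1+2\tau)N},Y)\le\Lambda<\infty$ and $0<q<1$. Let $\Phi$ be a bounded linear map from the bounded Borel functions into $\Sigma_{(1+\tau)N}$ that fixes every element of $\Sigma_N$, for instance a needlet operator. Then there is a stencil operator $\mathcal E$ of size at most $(2\Lambda\|\Phi\|/(q\tau))^c$, with $\|\mathcal E\|\le\Lambda$, such that $\mathcal R=(I-\mathcal E)\Phi$ has norm at most $q$. For $f\in\Sigma_N$ and $n\ge1$,*
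$$\Big\|f-\sum_{k=0}^{n-1}\mathcal R^k\mathcal Ef\Big\|\le q^n\|f\|,\qquad\text{and}\qquad \Big\|\sum_{k\ge0}\mathcal R^k\mathcal E\Big\|\le\frac{\Lambda}{1-q}. \tag{2.6}$$

(b) *Let $\Phi$ be a needlet operator, integral or discrete. If $\|(I-\mathcal E)\Phi\|<1$ for some bounded linear map $\mathcal E$ from $\ell^\infty(Y)$ to the bounded functions on $\mathcal M$, then $Y$ is norming for $\Sigma_{N'}$ for some $N'>N$.*

*Proof.* (a) Apply Lemma 2.1 with $\theta=q/(2\|\Phi\|)$ and a maximal $\gamma/N$-separated subset $Y_0$ of $Y$. By doubling, $|Y_x|\le c(R/\gamma)^d$.

Partition $\mathcal M$ into countably many Borel sets of diameter at most $\gamma/N$. In each set choose one point, and use its coefficients throughout the set. This defines a stencil operator of the stated size and norm. By (2.3), for $c_1$ large,
$$\|g-\mathcal Eg\|\le(\theta+c\gamma^\beta)\|g\|\le2\theta\|g\|,\qquad g\in\Sigma_{(1+\tau)N}.$$
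Hence $\|\mathcal R\|\le q$. For $f\in\Sigma_N$ we have $\mathcal Ef=f-\mathcal Rf$, so the difference in (2.6) telescopes to $\mathcal R^nf$. The second estimate follows by summing a geometric series.

(b) For small $s>0$, define an even function $\varphi_s$ by $\varphi_s=1$ on $[0,1+s]$ and
$$\varphi_s(t)=\varphi\Big(1+\frac{\tau(t-1-s)}{\tau-2s}\Big),\qquad t\ge1+s.$$
It is a cutoff for $(1+s,1+\tau-s)$, and $\varphi_s\to\varphi$ in $C^\kappa$ as $s\to0$.

Let $\Phi_s$ be the operator $\Phi$ with $\varphi$ replaced by $\varphi_s$. Then $\Phi_sg=g$ for $g\in\Sigma_{(1+s)N}$. In the discrete case this holds because $\varphi_s(\sqrt L/N)(x,\cdot)\,g\in\Sigma_{(2+\tau)N}$. By (2.2), or by (2.1) and (2.5), $\|\Phi_s-\Phi\|\to0$. Thus $q':=\|(I-\mathcal E)\Phi_s\|<1$ for small $s$, and
$$\|g\|\le\|\mathcal E\|\,\|g\|_Y+q'\|g\|,\qquad g\in\Sigma_{(1+s)N}.\qquad\square$$

**Remark 2.1.** The proof of [8, Theorem 2.1] establishes $\|(I-\mathcal E)\Phi\|<1$ for the operator (2.4). By (b), every set treated there is covered by (a), with a smaller $\tau$. More generally, let $N^*$ be the supremum of the bandwidths for which $Y$ is norming. Part (a) applies whenever $1\le N<N^*$, and no stable method exists for $N>N^*$.

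## 3. Sampling from norming sets on closed manifolds

Let $\mathcal M$ be a closed connected smooth Riemannian manifold of dimension $D$, and let $L$ be its nonnegative Laplace–Beltrami operator. Both $\mathcal M$ and $\mathbb R^D$ satisfy the hypotheses of §2.1, and we use one $\kappa$ for both.

### 3.1. Passing to the tangent space

Fix $x\in\mathcal M$ and use the coordinates $u\mapsto\exp_x(u/N)$ for $|u|\le2\sqrt N$. This is possible for $N\ge N_0(\mathcal M)$. Let $\chi(u)=\chi_0(u/\sqrt N)$, where $\chi_0$ is a fixed smooth function supported in the unit ball, equal to $1$ near $0$, with $0\le\chi_0\le1$. For $w$ defined on either $\mathcal M$ or $\mathbb R^D$, we regard $\chi w$ as a function on both, extended by zero.

Put $H_1=N^{-2}L$ on $\mathcal M$ and $H_0=-\Delta$ on $\mathbb R^D$. Let $V_a(H_1)=\Sigma_{aN}$, and let $V_a(H_0)$ be the space of bounded functions with Fourier transform supported in $\{|\zeta|\le a\}$. For either operator $H$, (2.2) gives
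$$\|m(\sqrt H/\lambda)\|\le c\|m\|_{C^\kappa},\qquad\lambda\ge1, \tag{3.1}$$
for even smooth $m$ supported in $[-4,4]$.

**Lemma 3.1.** *Let $N\ge N_0$, let $\{H,H'\}=\{H_0,H_1\}$, and let $1/2\le a<b\le2$. For every $w\in V_a(H)$ there is $w'\in V_b(H')$ with*
$$\|\chi w-w'\|\le cN^{-1/2}(b-a)^{-4\kappa-1}\|w\|.$$

*Proof.* Let $v\in V_2(H)$. By (3.1), $\|H^kv\|\le C_k\|v\|$ for each $k$. Interior elliptic estimates on unit balls then bound the $u$-derivatives of $v$ of order at most two by $c\|v\|$ on $\{|u|\le\sqrt N\}$. On this set the coefficients of $H_1-H_0$ are $O(1/N)$, because the coordinates are normal. The first and second derivatives of $\chi$ are $O(N^{-1/2})$. Therefore
$$\|H'(\chi v)-\chi Hv\|\le cN^{-1/2}\|v\|,\qquad v\in V_2(H). \tag{3.2}$$

Put $\delta=(b-a)/3$, $a_1=a+\delta$ and $a_2=a+2\delta$. Let $m_1$ and $m_2$ be cutoffs for $(a,a_1)$ and $(a_2,b)$, and set $w'=m_2(\sqrt{H'})(\chi w)$. For $k\ge0$, let $T_k$ be the function $s^{-2k}(1-m_2(s))$ of the operator $\sqrt{H'}$. We claim that
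$$\|H^kw\|\le c\delta^{-\kappa}(k+1)^\kappa a_1^{2k}\|w\|\quad(k\ge0),\qquad
\|T_k\|\le c\delta^{-\kappa}k^\kappa a_2^{-2k}\quad(k\ge1). \tag{3.3}$$

The first bound is (3.1) for the multiplier $s^{2k}m_1(s)$. For the second, let $\omega$ be a cutoff for $(3,4)$. Split the multiplier of $T_k$ using the partition of unity formed by $\omega(s)$ and $\omega(2^{-j}s)-\omega(2^{1-j}s)$, $j\ge1$. The first piece vanishes for $|s|<a_2$, so (3.1) gives the claimed bound for it. On the support of the $j$th piece $m_2=0$, and (3.1) with $\lambda=2^j$ bounds its norm by $ck^\kappa(3\cdot2^{j-1})^{-2k}$. Summing over $j$ proves (3.3).

Since $T_k=T_{k+1}H'$ on smooth compactly supported functions,
$$T_k(\chi H^kw)-T_{k+1}(\chi H^{k+1}w)=T_{k+1}\big[H'(\chi H^kw)-\chi H^{k+1}w\big].$$
By (3.3), $T_k(\chi H^kw)\to0$ uniformly. Also $T_0(\chi w)=\chi w-w'$. Summing over $k$ and using (3.2) and (3.3), we get
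$$\|\chi w-w'\|\le cN^{-1/2}\delta^{-2\kappa}\sum_{k\ge0}(k+1)^{2\kappa}(a_1/a_2)^{2k}\|w\|.$$
As $a_1/a_2\le1-\delta/2$, the series is at most $c\delta^{-2\kappa-1}$. □

### 3.2. Enlarging the band

**Theorem 3.1.** *There are constants $c_2,c_3\ge1$ such that, for $0<\tau\le1/16$, $N\ge\tau^{-c_2}$ and every nonempty $Y\subset\mathcal M$,*
$$\frac1{\Lambda(\Sigma_{(1+\tau)N},Y)}\ge\frac1{\Lambda(\Sigma_N,Y)}-\frac{c_3}{\ln(1/\tau)}.$$

*Proof.* Choose $c_2$ so that $N\ge N_0$ and the error in Lemma 3.1 is at most $\tau\|w\|$ when $b-a=\tau$. We may assume that $\Lambda=\Lambda(\Sigma_N,Y)$ is finite.

Let $f\in\Sigma_{(1+\tau)N}$ with $\|f\|=|f(x)|=1$, and center the coordinates at $x$. Lemma 3.1 gives $F\in V_{1+2\tau}(H_0)$ with $\|F-\chi f\|\le\tau$. Then $\|F\|\le2$, and $|\nabla F|\le4$ by Bernstein's inequality.

Fix a Schwartz function $\psi\in V_1(H_0)$ with $0\le\psi\le1$ and $\psi(0)=1$. Let $r$ run over the powers of $2$ in $[8,1/\tau]$. Their number $J$ is at least $c^{-1}\ln(1/\tau)$. Define
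$$G(u)=\frac1J\sum_rF\big((1-4/r)u\big)\,\psi(u/r).$$
The spectrum of each summand lies in the ball of radius
$$(1+2\tau)(1-4/r)+1/r\le1+2\tau-3/r\le1-\tau.$$
So $G\in V_{1-\tau}(H_0)$, $\|G\|\le2$ and $G(0)=F(0)$. Since the $r$ form a geometric progression, for $u\neq0$ we have
$$|G(u)|\le|F(u)|+\frac{16}J\sum_r\frac{|u|}r\,\psi(u/r)
\le|F(u)|+\frac cJ\sum_r\min\Big\{\frac{|u|}r,\frac r{|u|}\Big\}\le|F(u)|+\frac cJ.$$

A second application of Lemma 3.1 gives $g\in\Sigma_N$ with $\|g-\chi G\|\le2\tau$. Then $|g(x)|\ge1-3\tau$, and $|g|\le|f|+3\tau+c/J$ on all of $\mathcal M$. The norming inequality for $g$ yields
$$1-3\tau\le\Lambda\,(\|f\|_Y+3\tau+c/J).$$
Since $\Lambda\ge1$, it follows that $\|f\|_Y\ge1/\Lambda-6\tau-c/J$. Take the infimum over $f$. □

### 3.3. Reconstruction

On $\mathbb S^2$ put $\lambda(s)=\sqrt{s(s+1)}$, so that $\Pi_N=\Sigma_{\lambda(N)}$ for $N\in\mathbb N$. Note that $\lambda'\ge1$ and $\lambda((1+\tau)s)\le(1+\tau)\lambda(s)$.

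**Theorem 3.2.** *There is $c=c(\mathcal M)$ with the following property. Let $0<\eta\le1$, $\Lambda(\Sigma_N,Y)\le\Lambda<\infty$ and $N\ge e^{c\Lambda/\eta}$. Then there are an integral needlet operator $\Phi$ with $\tau\ge e^{-c\Lambda/\eta}$ and a stencil operator $\mathcal E$ of size at most $e^{c\Lambda/\eta}$ such that, with $\mathcal R=(I-\mathcal E)\Phi$,*
$$\Big\|f-\sum_{k=0}^{n-1}\mathcal R^k\mathcal Ef\Big\|\le\Big(\frac\eta8\Big)^n\|f\|\quad(f\in\Sigma_N,\ n\ge1),\qquad
\Big\|\sum_{k\ge0}\mathcal R^k\mathcal E\Big\|\le(1+\eta)\Lambda.$$
*On $\mathbb S^2$ the conclusion holds for the spaces $\Pi_N$ of all degrees $N\ge1$.*

*Proof.* Put
$$\Lambda'=(1+\eta/4)\Lambda,\qquad q=\eta/8,\qquad \tau_0=e^{-5c_3\Lambda/\eta},\qquad \tau=\tfrac12\tau_0^{c_2}. \tag{3.4}$$
We have $\tau_0<1/16$, $2\tau\le\tau_0$ and $1/\Lambda-1/\Lambda'\ge\eta/(5\Lambda)$. So for $N\ge\tau_0^{-c_2}$, Theorem 3.1 gives $\Lambda(\Sigma_{(1+2\tau)N},Y)\le\Lambda'$. Now apply Theorem 2.1(a) with $\Phi=\varphi(\sqrt L/N)$, whose norm is at most $c\tau^{-\kappa}$. The size of $\mathcal E$ is at most $e^{c\Lambda/\eta}$, and $\Lambda'/(1-q)\le(1+\eta)\Lambda$.

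On $\mathbb S^2$ the same argument applies to the bandwidth $\lambda(N)$, unless $\lambda(N)<\tau_0^{-c_2}$. In that case $2\tau\lambda(N)<1\le\lambda(N+1)-\lambda(N)$, so $\Sigma_{(1+2\tau)\lambda(N)}=\Pi_N$. Hence for every $N\in\mathbb N$,
$$\Lambda(\Pi_N,Y)\le\Lambda\quad\Longrightarrow\quad\Lambda(\Sigma_{(1+2\tau)\lambda(N)},Y)\le\Lambda', \tag{3.5}$$
and Theorem 2.1(a) applies as before. □

### 3.4. The mesh norm threshold

**Proposition 3.1.** (a) *Let $0<\alpha<\pi/2$. As $N\to\infty$, we have $\Lambda(\Sigma_N,Y)\le1/\cos\alpha+o(1)$ uniformly over all $Y\subset\mathcal M$ with $Nh(Y)\le\alpha$. On $\mathbb S^2$, such sets satisfy $\Lambda(\Pi_N,Y)\le1/\cos\alpha$ for every $N\in\mathbb N$.*

(b) *Let $\alpha>\pi/2$. For all large $N$ there are finite sets $Y_N\subset\mathcal M$ with $Nh(Y_N)\le\alpha$ and $\Lambda(\Sigma_N,Y_N)\to\infty$.*

*Proof.* (a) A real entire function $F$ of exponential type $\sigma$, bounded by $M$ on $\mathbb R$, satisfies $F'^2+\sigma^2F^2\le\sigma^2M^2$ on $\mathbb R$ [2, §11.4]. Thus $\arccos(F/M)$ is $\sigma$-Lipschitz. On the sphere, apply this along the great circles through a point where $|f|$ is maximal. This gives the stated bound, which is known (see [12]).

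In general, let $f\in\Sigma_N$ with $f(x)=\|f\|=1$, and fix a small $\tau>0$. For large $N$, Lemma 3.1 gives $F\in V_{1+\tau}(H_0)$ with $\|F-\chi f\|\le\tau$. Restricting $F$ to lines through the origin, we obtain
$$F(u)\ge(1+\tau)\cos\Big(\arccos\frac{1-\tau}{1+\tau}+(1+\tau)\alpha\Big),\qquad|u|\le\alpha.$$
The right side tends to $\cos\alpha$ as $\tau\to0$. The ball $\{|u|\le\alpha\}$ contains a point of the closure of $Y$, and the claim follows.

(b) Choose $a\in[1/2,1)$ with $\pi/(2a)<\alpha$, and let $w(u)=\cos(au_1)$. The zero set of $\chi w$ in $\mathcal M$ has mesh norm at most $(1+o(1))\pi/(2aN)$. For large $N$ it therefore has a finite subset $Y_N$ with $Nh(Y_N)\le\alpha$. Lemma 3.1 gives $g\in\Sigma_N$ with $\|g-\chi w\|\to0$. Then $g(x)\to1$ while $\|g\|_{Y_N}\to0$. □

## 4. Sampling on the sphere: Preparation

Let $\mu$ be the normalized surface measure on $\mathbb S^2$. Fix $N\in\mathbb N$, $\Lambda$ and $\eta$, and let $\Lambda'$, $q$, $\tau$ be as in (3.4).

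### 4.1. Grids

We use the two-grid device of [8]. Let $\mathcal X_1$ be the product grid with colatitudes $(k-\frac12)\pi/(4N)$ and longitudes $2\pi\ell/(4N)$, where $1\le k,\ell\le4N$. Fejér's rule supplies positive weights $w_\xi$, computable in $O(N^2)$ operations. The resulting cubature is exact on $\Pi_{4N-1}$ and is regular [8, §3.1], so (2.5) holds with $d=2$ and an absolute bound. Let $\mathcal X_2$ be the image of $\mathcal X_1$, with its weights, under the interchange of $x_2$ and $x_3$.

Put $i(x)=1$ if $|x_3|\le1/\sqrt2$, and $i(x)=2$ otherwise. Then $x$ is at distance at least $\pi/4$ from the poles of $\mathcal X_{i(x)}$. For $r\ge1/N$, the cap $B(x,r)$ contains $O(N^2r^2)$ nodes of $\mathcal X_{i(x)}$, and they can be listed in $O(N^2r^2)$ operations. For $r\le\pi/8$ this follows from the spacing of the grid, and for larger $r$ it is trivial.

### 4.2. A kernel that can be truncated at many precisions

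Let $m$ be a cutoff for $\big(\lambda((1+\tau/3)N)/N,\ \lambda((1+2\tau/3)N)/N\big)$. With $P_\nu$ the Legendre polynomials, the kernel of $m(\sqrt L/N)$ is $\mathcal K_0(x\cdot y)$, where
$$\mathcal K_0=\sum_{\nu\ge0}m(\lambda(\nu)/N)(2\nu+1)P_\nu .$$
It has degree at most $(1+2\tau/3)N$ and reproduces polynomials of degree at most $(1+\tau/3)N$. By (2.1) and (2.5), for $i=1,2$,
$$\sup_x\sum_{\xi\in\mathcal X_i}w_\xi|\mathcal K_0(x\cdot\xi)|\,(1+N\rho(x,\xi))\le A:=c\tau^{-\kappa}, \tag{4.1}$$
and we may take $A\ge1$.

Given $t\in\mathbb N$, define a product of Fejér kernels by
$$p(\cos\vartheta)=\prod_{k=1}^t\left(\frac{\sin((\ell_k+1)\vartheta/2)}{(\ell_k+1)\sin(\vartheta/2)}\right)^2,\qquad
\ell_k=\Big\lfloor\frac{\tau N}{9k^{2/3}t^{1/3}}\Big\rfloor .$$
Put $\mathcal K=p\,\mathcal K_0$ and $\Phi_iu(x)=\sum_{\xi\in\mathcal X_i}w_\xi\mathcal K(x\cdot\xi)u(\xi)$.

**Lemma 4.1.** *For every $t$, the operator $\Phi_i$ maps into $\Sigma_{(1+\tau)\lambda(N)}$, fixes the elements of $\Pi_N$, and has norm at most $A$. Moreover, $|\mathcal K|\le|\mathcal K_0|$ on $[-1,1]$, and for integers $1\le s\le t$,*
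$$|\mathcal K(\cos\vartheta)|\le4^{-s}|\mathcal K_0(\cos\vartheta)|\quad\text{if}\quad \delta_s:=\frac{18\pi s^{2/3}t^{1/3}}{\tau N}\le\vartheta\le\pi. \tag{4.2}$$

*Proof.* We have $0\le p\le1$ on $[-1,1]$ and $p(1)=1$. Since $\sum_{k\le t}k^{-2/3}\le3t^{1/3}$, the degree of $p$ is at most $\tau N/3$. So $\deg\mathcal K\le(1+\tau)N$, which gives the range of $\Phi_i$. The norm bound follows from (4.1). For $f\in\Pi_N$ the cubature is exact on $\mathcal K(x\cdot y)f(y)$, whence
$$\Phi_if(x)=\int\mathcal K_0(x\cdot y)\,p(x\cdot y)f(y)\,d\mu(y)=p(1)f(x)=f(x).$$
Finally, the $k$th factor of $p$ is at most $\pi^2/((\ell_k+1)\vartheta)^2$. This is at most $1/4$ when $k\le s$ and $\vartheta\ge\delta_s$. □

## 5. Sampling on the sphere: Algorithm

We count exact real arithmetic operations, comparisons, integer parts, array accesses and elementary functions at unit cost. As in [8, §4.2], one value of the univariate kernel, here $\mathcal K$, also has unit cost.

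**Theorem 5.1.** *Fix $\Lambda\ge1$ and $0<\eta\le1$. Let $N\in\mathbb N$, $0<\varepsilon\le1/2$, and let $Y,Z\subset\mathbb S^2$ be finite sets with $\Lambda(\Pi_N,Y)\le\Lambda$. The algorithm below maps data $v\in\mathbb R^Y$ linearly to $F\in\mathbb R^Z$. If $v=f|_Y+e$ with $f\in\Pi_N$, then*
$$\|F-f\|_Z\le\varepsilon\|f\|+(1+\eta)\Lambda\|e\|_Y. \tag{5.1}$$
*The number of operations, including pre-computation, is*
$$O\big((N^2+|Z|)\ln^2(1/\varepsilon)+|Y|\big),$$
*with a constant depending only on $\Lambda$ and $\eta$. In particular, this applies with $\Lambda=1/\cos\alpha$ whenever $Nh(Y)\le\alpha<\pi/2$.*

*Parameters.* Let $J$ and $s_*$ be the least positive integers with
$$2^J\ge\log_2\big(1/\min\{\varepsilon,\eta/4\}\big),\qquad 4^{s_*}\ge16(1+\Lambda')A.$$
Put $s_j=2^j+s_*$, and use the kernel $\mathcal K$ with $t=s_J$. Let $R$ and $\gamma$ be as in Lemma 2.1, for the constant $\Lambda'$ and $\theta=q/(2A)$. Put $R'=2R+2(1+\Lambda')A/q$ and $\Omega=\mathcal X_1\cup\mathcal X_2\cup Z$.

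*Pre-computation.*

1. Project a uniform grid on the faces of a cube radially onto $\mathbb S^2$, obtaining $O(N^2/\gamma^2)$ cells of diameter at most $\gamma/\lambda(N)$. Keep one point of $Y$ in each occupied cell, and call the resulting set $Y_0$.
2. For each $x\in\Omega$ let $Y_x=Y_0\cap B(x,2R/\lambda(N))$. For $a\in\mathbb R^{Y_x}$ and $\xi\in\mathcal X_{i(x)}$ write
$$r_a(x,\xi)=w_\xi\Big[\mathcal K(x\cdot\xi)-\sum_{y\in Y_x}a_y\mathcal K(y\cdot\xi)\Big].$$
Find $a=a(x)$ that minimizes $\sum_{\rho(x,\xi)\le R'/N}|r_a(x,\xi)|$ subject to $\sum_y|a_y|\le\Lambda'$.

Define $\mathcal Ev(x)=\sum_ya_y(x)v(y)$. Let $\mathcal R$ be the $\Omega\times\Omega$ matrix with entries $r_{a(x)}(x,\xi)$ for $\xi\in\mathcal X_{i(x)}$, and zero elsewhere. It is never formed. For $0\le j<J$, let $\mathcal R_j$ be the same matrix with $\mathcal K(\cos\vartheta)$ replaced by $0$ for $\vartheta\ge\delta_{s_j}$.

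*Iterations.* Compute $W_J\mathcal Ev$ by the recursion
$$W_0u=u,\qquad W_{j+1}u=z+W_j(u-z+\mathcal R_jz),\quad\text{where } z=W_ju. \tag{5.2}$$

*Output.* The restriction $F$ of $W_J\mathcal Ev$ to $Z$.

*Proof of Theorem 5.1.* We first show that $\|\mathcal R\|\le q$. Fix $x\in\Omega$. By (3.5), Lemma 2.1 applies with bandwidth $\lambda(N)$ and gives a feasible vector $a$. Test it on $g=\Phi_{i(x)}u$ with $u(\xi)=\operatorname{sign}r_a(x,\xi)$. By Lemma 4.1,
$$\sum_\xi|r_a(x,\xi)|\le\theta A=q/2.$$
So the minimum in step 2 is at most $q/2$. For every feasible $a$, (4.1) gives
$$\sum_{\rho(x,\xi)>R'/N}|r_a(x,\xi)|\le\frac{(1+\Lambda')A}{R'-2R}=\frac q2 .$$
Hence $\|\mathcal R\|\le q$. Since $\Phi_i$ fixes the elements of $\Pi_N$, we also have $(I-\mathcal R)f=\mathcal Ef$ on $\Omega$ for $f\in\Pi_N$.

Next we analyze the recursion. Put $q_j=2^{-1-2^j}$, so that $q_j^2=q_{j+1}/2$. By (4.1) and (4.2),
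$$\|\mathcal R-\mathcal R_j\|\le(1+\Lambda')A\,4^{-s_j}\le q_{j+1}/8.$$
Let $Q_j=I-(I-\mathcal R)W_j$. We claim that $\|Q_j\|\le q_j$ for $0\le j\le J$. This holds for $Q_0=\mathcal R$, since $q\le1/4$. If it holds for $j$, then $W_j=(I-\mathcal R)^{-1}(I-Q_j)$ has norm at most $5/3$. From (5.2),
$$Q_{j+1}=Q_j^2-(I-Q_j)(\mathcal R_j-\mathcal R)W_j .$$
Therefore $\|Q_{j+1}\|\le q_{j+1}\big(\frac12+\frac54\cdot\frac18\cdot\frac53\big)\le q_{j+1}$, which proves the claim.

On $\Omega$ we now have
$$W_J\mathcal Ev-f=-(I-\mathcal R)^{-1}Q_J(I-\mathcal R)f+(I-\mathcal R)^{-1}(I-Q_J)\mathcal Ee .$$
By the choice of $J$, $q_J\le\min\{\varepsilon/2,\eta/8\}$. The first term has norm at most $\frac{1+q}{1-q}q_J\|f\|\le\varepsilon\|f\|$. The second has norm at most
$$\frac{1+\eta/8}{1-\eta/8}\,(1+\eta/4)\Lambda\|e\|_Y\le(1+\eta)\Lambda\|e\|_Y .$$
This proves (5.1).

It remains to count operations, with constants depending on $\Lambda$ and $\eta$. Step 1 costs $O(N^2+|Y|)$. Each set $Y_x$ is found by scanning $O(1)$ cells. Each problem in step 2 is a linear program of bounded size, solvable in $O(1)$ operations. So step 2 and the computation of $\mathcal Ev$ cost $O(|\Omega|)$.

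Row $x$ of $\mathcal R_j$ is supported within distance $\delta_{s_j}+2R/N$ of $x$. By §4.1 it has $O(s_j^{4/3}t^{2/3})$ nonzero entries, each computable in $O(1)$ operations. If $C_j$ is the cost of applying $W_j$, then $C_0=O(|\Omega|)$ and
$$C_{j+1}\le2C_j+O\big(|\Omega|\,2^{4j/3}2^{2J/3}\big).$$
Consequently
$$C_J=O\Big(|\Omega|\,2^{5J/3}\sum_{j<J}2^{j/3}\Big)=O(|\Omega|\,4^J).$$
Since $|\Omega|=O(N^2+|Z|)$ and $2^J=O(\ln(1/\varepsilon))$, the operation count follows. The last assertion of the theorem follows from Proposition 3.1(a). □

## 6. Examples

### 6.1. The exponential size is necessary

Let $n=(1+\tau)N$, where $N<n\le2N$ are integers. Let $Y\subset\mathbb S^2$ be the zero set of $\cos n\vartheta\in\Pi_n$, with $\vartheta$ the colatitude. Then $\Lambda(\Pi_n,Y)=\infty$.

Every great circle through the poles meets $Y$ in $2n$ equally spaced points $\vartheta_k$. On such a circle, each $f\in\Pi_N$ satisfies the de la Vallée Poussin formula
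$$f(\vartheta)=\frac1{2n}\sum_kf(\vartheta_k)\,U(\vartheta-\vartheta_k),\qquad
U(s)=\frac{\sin ns\,\sin(n-N)s}{2(n-N)\sin^2(s/2)}.$$
For $|s|\le\pi$ we have $|U(s)|\le c\min\{n,\ |s|^{-1},\ (n-N)^{-1}s^{-2}\}$. Hence
$$\Lambda(\Pi_N,Y)\le\Lambda:=c\ln(4/\tau).$$
So the order $1/\ln(1/\tau)$ in Theorem 3.1 cannot be improved.

Now let $\mathcal E$ be a stencil operator of size $S$ with $\|\mathcal E\|\le2\Lambda$ and $\|f-\mathcal Ef\|\le\frac12\|f\|$ on $\Pi_N$. The operators constructed in Theorem 3.2 have both properties. Take $f=\cos N\vartheta$, which equals $1$ at the north pole. At points of $Y$ within $S/N$ of that pole,
$$|f|=|\cos N\vartheta-\cos n\vartheta|\le\tau S.$$
Therefore $2\Lambda\tau S\ge1/2$, that is, $S\ge e^{\Lambda/c}/(16\Lambda)$.

### 6.2. The larger band is necessary in general

On the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, the space $\Sigma_1$ consists of the functions
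$$f(s,\vartheta)=g(s)+a\cos\vartheta+b\sin\vartheta,$$
where $g$ is bounded with spectrum in $[-1,1]$. Let
$$Y=(\mathbb Z\times\{0\})\cup\{(0,\pi),(0,\pi/2)\}.$$
The samples on $\mathbb Z\times\{0\}$ control $\|g+a\|$, because their spacing is less than $\pi$. The two remaining samples then control $a$ and $b$. Thus $Y$ is norming for $\Sigma_1$.

However, $\sin\vartheta$ vanishes at every point of $Y$ except $(0,\pi/2)$. For any stencil operator of finite size, $\mathcal E(\sin\vartheta)$ therefore vanishes at $(s,\pi/2)$ when $s$ is large. So $\|(I-\mathcal E)\Phi\|\ge1$ for every $\Phi$ that reproduces $\Sigma_1$. Hence, in Theorem 2.1(a), it is not enough to assume that $Y$ is norming for $\Sigma_N$.
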